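# The Exact Order of the Gain from Function Assignment in Homogeneous Cascaded Coded Distributed Computing with r = s

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cascaded coded distributed computing (CDC) on $K$ nodes, a file is mapped $r$ times on average and each Reduce function is computed $s$ times. The load $L_1$ of Li *et al.* is optimal when the functions are spread evenly over all $s$-sets of nodes. Woolsey, Chen and Ji found that for $r=s=2$ another assignment does better, even on a homogeneous network. We determine the exact order of the largest such gain on homogeneous networks, for every fixed $r=s\ge2$ as $K\to\infty$, with no limit on the numbers of files and functions. The gain is $\Theta(K^{-2})$ for $r=2$ and $\Theta(K^{-(r-1)/(r-2)})$ for $r\ge3$. If files and functions must follow the same assignment, as in the hypercube design, the gain is $\Theta(K^{-2})$ for every $r\ge2$. The scheme for $r\ge4$ pairs up a vanishing fraction of the nodes and takes its weights from Lucas polynomials. The converse covers all homogeneous assignments and nonlinear shuffles.

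## I. Introduction

Coded distributed computing (CDC) [1] shortens the Shuffle phase of MapReduce by mapping each file at several nodes. The repeated intermediate values (IVs) serve as side information for coded multicasts. In *cascaded* CDC, each Reduce function is also computed at $s>1$ nodes. The case $r=s$, where $r$ is the computation load, is of special interest because the outputs of one job then have the replication needed for the next. Li *et al.* [1] found the optimal load $L_1$ when every set of $s$ nodes is given equally many functions.

Woolsey, Chen and Ji [2] showed that this assignment is not always the best. For $r=s=2$ and even $K\ge4$, their hypercube design gives all nodes the same storage and work, yet its load is below $L_1$ by
$$\frac{2(K-2)}{3K^2(K-1)}.\tag{1}$$
For fixed $r=s\ge3$ and large $K$, their load exceeds $L_1$. Their converse bounds concern their own assignment, so they do not limit what other assignments can gain.

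Several assignments have been proposed since. The design-based schemes of [3], [4] use few files and are competitive with $L_1$ when $r=s$ grows with $K$. Zhang *et al.* [5] improve on $L_1$ in many cases where $s$ divides both $r-1$ and $K$, which excludes $r=s\ge2$. For a given assignment, a general lower bound appears in [6], [7], and Wang and Wu [8] give conditions under which it is attained. We know of no published scheme that beats $L_1$ for fixed $r=s\ge3$ and all large $K$, and of no matching converse over all assignments even for $r=s=2$.

*Contributions:* For fixed $r=s$, we find the order in $K$ of the best gain over $L_1$ on a homogeneous network.

- For $r\ge4$, we give a design with gain $\Omega(K^{-(r-1)/(r-2)})$. This is polynomially larger than (1).
- For every $r\ge2$ and $K\ge r+2$, we give a design that beats $L_1$ and uses the same assignment for files and functions. Its gain is $\Omega(K^{-2})$.
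- We prove matching converses. In particular, the gain (1) has the best possible order for $r=2$. For $r\ge4$, the best order requires different assignments for files and functions.

Some ingredients come from earlier work. Placing a file on groups of nodes plus one extra sender follows [5]. Adding data from one code to the parities of another is the piggybacking idea of [10]. The converse starts from the induction in [1], [6], [7], and uses a sampling property of nonnegative submodular functions [11], [12].

Section II gives the model and Section III the designs. Section IV states their loads and the converse. Section V compares the results with [2], and Section VI concludes. The proofs are in the appendices.

*Notation Convention:* We write $[K]=\{1,\dots,K\}$, $R^c=[K]\setminus R$ and $n=2r-1$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $r$.

## II. Network Model and Problem Formulation

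There are $K$ nodes, $N$ files and $Q$ functions. Each function and file determine one IV of $T$ bits, and the $QN$ IVs are independent and uniform. Every file is stored at one or more nodes, which compute all of its IVs. Every function is assigned to exactly $s=r\ge2$ nodes.

In the Shuffle phase, node $k$ broadcasts a message $X_k$, which is an arbitrary function of the IVs it has computed. Each node must then recover all IVs of its functions. The communication load $L$ is the total number of broadcast bits divided by $QNT$.

Choose an IV uniformly at random. Let $a$ be the set of nodes assigned its function, and let $b$ be the set of nodes storing its file. Then $a$ and $b$ are independent. The *mass* of a collection of data is its size divided by $QNT$, so a set $\mathcal T$ of IVs has mass $\mathbb P(\mathcal T)$.

An assignment is *homogeneous* if
$$\mathbb P(k\in a)=\mathbb P(k\in b)=r/K\qquad\text{for all }k\in[K].$$
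The computation load is then $\mathbb E|b|=r$, although $|b|$ may vary. The assignment is *matched* if $a$ and $b$ have the same distribution. For $r=s$, the homogeneous designs of [1] and [2] are matched.

**Definition 1.** $L^*$ is the infimum of $L$ over all $N,Q,T$, all homogeneous assignments and all shuffles. $L^*_{\rm m}$ is the same infimum restricted to matched assignments.

Put $j=|a\cap b|$ and
$$\phi=\frac{|a\setminus b|}{|a\cup b|-1}.$$
The bound of [6], [7] is $L\ge\mathbb E\phi$. The load $L_1$ of [1] equals $\mathbb E\phi$ when $a$ and $b$ are uniform $r$-sets. If $|b|=r$, then
$$\phi=\frac{r-j}{n-j}=\frac rn-\frac j{2n}-\psi(j),\qquad \psi(j)=\frac{j(j-1)}{2n(n-j)}.\tag{2}$$
Homogeneity gives $\mathbb Ej=r^2/K$. Hence the *linear price* $r/n-j/(2n)$ has the same mean under every homogeneous assignment, namely
$$\Lambda=\frac rn-\frac{r^2}{2nK}.$$
Two uniform $r$-sets have $j\ge2$ with probability $O(K^{-2})$, so
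$$\Lambda-O(K^{-2})\le L_1\le\Lambda.\tag{3}$$

**Remark 1.** The designs below use real probabilities and split IVs in real proportions. This does not affect Definition 1. Homogeneous distributions form a rational polytope, so they can be approximated by rational homogeneous ones. After rounding, surplus data are sent uncoded and missing data are replaced by zeros. The extra load tends to zero as $N,Q,T$ grow.

## III. Tiling Approach for Cascaded CDC

By (2), a gain must come from IVs with $j\ge2$. We make these more frequent by letting certain pairs of nodes appear together. The difficulty is to do so without raising the cost of the far more numerous IVs with $j=0$.

We repeatedly use the following fact. Suppose one node knows a block of data, and every intended receiver lacks at most mass $x$ of it. Then parities of mass $x$ from a systematic MDS code let all receivers recover the whole block.

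### A. Example with $r=4$

**Example 1.** Reserve $\epsilon K$ disjoint pairs of nodes, and let $z$ be a small multiple of $\epsilon$. We build $a$ and $b$ from *double tiles*, which are reserved pairs, and *single tiles*, which are individual nodes. A function uses $0$, $1$ or $2$ double tiles with weights $1$, $4z$ and $2z^2$. A file has one distinguished node, its *leader*. Its other three nodes include $0$ or $1$ double tile, with weights $1$ and $3z$.

Consider the IVs with $j=0$ that have a given leader and given tiles on the other seven nodes. If there is one double tile, it belongs to $a$ with probability $4/(4+3)$. If there are two, a given one belongs to $a$ with probability $(2+6)/(2+12)$. Both values are $4/7$. So with at most two double tiles, all seven nodes lack $4/7$ of the data, and the leader serves them at the linear price.

This balance fails only when there are three double tiles, which has probability $O(\epsilon^3)$. Meanwhile, $a$ and $b$ share a double tile with probability $\Theta(\epsilon/K)$. We will deliver those IVs at cost $5/12$ per unit mass, below their linear price $3/7$. Taking $\epsilon$ to be a small multiple of $K^{-1/2}$ gives a net gain of order $K^{-3/2}$.

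### B. General Achievable Scheme

Let $r\ge4$. The Lucas polynomials are defined by $P_0=2$, $P_1=1$ and $P_d=P_{d-1}+zP_{d-2}$. They count tilings of a cycle of length $d$ by single and double tiles. For $d\ge2$, $P_d=1+dz+\cdots$ has nonnegative coefficients and degree $\lfloor d/2\rfloor$. Write
$$P_r(z)=\sum_i\alpha_iz^i,\qquad P_{r-1}(z)=\sum_i\beta_iz^i.$$
For any two sequences, define
$$w_J(\alpha,\beta)=\sum_{i=0}^J(ni-rJ)\,\alpha_i\beta_{J-i}.\tag{4}$$
The next two lemmas are proved in Appendix A.

**Lemma 1.** The Lucas coefficients satisfy $w_J(\alpha,\beta)=0$ for $1\le J\le r-2$.

**Lemma 2.** For each $r\ge2$ there is $\theta_0>0$ with the following property. Let $r<|S|\le2r$, and suppose each $r$-set $b\subset S$ holds data of mass $x_b>0$, with all ratios $x_b/x_{b'}$ at most $1+\theta_0$. Then all nodes of $S$ can learn all the data with load $\frac{|S|-r}{|S|-1}\sum_bx_b$.

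**Node Pairing:** Fix $\theta\in(0,1/2]$, small in terms of $r$. Reserve $m\ge1$ disjoint pairs of nodes, and put $\epsilon=m/K$ and $z=\theta\epsilon$. We will have $\epsilon\to0$. Nodes in reserved pairs are *special*, and the others are *ordinary*.

A double tile is a uniformly random reserved pair. A single tile equals each special node with probability $\lambda/K$, and is otherwise a uniformly random ordinary node. A leader is drawn in the same way with $\lambda'$ in place of $\lambda$.

**Function Assignment:** Choose $i$ with probability $\alpha_iz^i/P_r(z)$. Draw $i$ double tiles and $r-2i$ single tiles independently. Condition the whole experiment on the tiles being disjoint, and let $a$ be their union.

**File Mapping:** Choose $i$ with probability $\beta_iz^i/P_{r-1}(z)$. Draw $i$ double tiles, $r-1-2i$ single tiles and a leader independently. Condition on all of them being disjoint, and let $b$ be their union.

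Appendix B chooses $\lambda=1-\theta+O(\epsilon)$ and $\lambda'=1+O(\epsilon)$ so that the assignment is exactly homogeneous. Each function and file keeps its tiles, and each file its leader, as a label.

**Shuffle Round 1:** This round handles the IVs with $j=0$ and at most $r-2$ double tiles in total. Group them by their leader, their set of double tiles and their set of single tiles. For each group, the leader sends MDS parities of $r/n$ times the mass of the group.

**Shuffle Round 2:** This round handles the IVs with $j=1$ and no double tile. Group them by $S=a\cup b$ and apply Lemma 2.

**Shuffle Round 3:** For each reserved pair $\{k,k'\}$, consider the IVs in which this pair is a double tile and all other nodes of $a\cup b$ are ordinary. This round handles the four types below. Masses are in units of $r\theta/K^2$.

| Type | The pair is a tile of | $j$ | Members of the pair in $b$ | Nominal mass |
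|---|---|---|---|---|
| 0 | $a$ only | 1 | neither | $x_0=r(r-2)$ |
| 1 | $a$ only | 1 | one | $x_1=r-(r-1)\theta$ per member |
| 2 | $b$ only | 1 | both | $x_2=(r-1)(r-2\theta)$ |
| 3 | $a$ and $b$ | 2 | both | $x_3=(r-1)\theta$ |

The true masses are $1+O(\epsilon)$ times the nominal ones. We pad each type evenly with zeros, or defer an equal fraction of its IVs to Round 4, to reach the nominal mass.

For types 0–2, the ordinary nodes of $a\cup b$ form a set $W$ of size $2r-3$. For type 3, they form a set $W'$ of size $2r-4$. Put
$$u=\frac{x_3}4,\qquad y_2=\frac{x_2-x_0}2,\qquad y_1=y_2+\frac{2r-3}{r-1}\,u.\tag{5}$$
The masses below are totals over all $W$ or $W'$, and are taken evenly from the IVs of a type. Node $k$ performs steps (a) and (b). Node $k'$ does the same on disjoint data.

(a) Node $k$ takes mass $y_1$ of the type 1 data it knows and mass $y_2$ of type 2 data. It forms one block for each $W$ and sends MDS parities of total mass $y_1-u$.

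(b) Node $k$ takes half of every type 3 IV and forms one block for each $W'$. For each block it computes MDS parities of half the block's size, for a total mass $u$. It also marks mass $u$ of the type 1 data used in (a). The marked data of each $W$ are divided equally among its subsets $W'$ of size $2r-4$. By symmetry, each $W'$ receives as much marked data as it has parities. Node $k$ sends the XOR of the two.

(c) Each remaining piece of types 0–2 is divided equally among the ordinary nodes that know it. For each $W$, each node of $W$ sends MDS parities of half the size of its share.

**Shuffle Round 4:** All remaining requested data are sent uncoded.

**Remark 2.** The gain comes from step (b). Node $k'$ already knows the type 3 data, so plain parities from $k$ would be useless to it. The marked data make these transmissions useful to $k'$, which shortens step (a).

### C. A Matched Scheme

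Let $r\ge2$ and $K\ge r+2$. Take four disjoint node sets $V_1,\dots,V_4$ of size $\lfloor K/4\rfloor$, and put
$$g(I)=\big(|I\cap V_1|-|I\cap V_2|\big)\big(|I\cap V_3|-|I\cap V_4|\big).$$
For both files and functions, give the $r$-set $I$ probability $(1+\theta g(I))/\binom Kr$, where $\theta>0$ is small in terms of $r$. Group the IVs by $S=a\cup b$, and apply Lemma 2 whenever $|S|>r$.

## IV. Achievable Communication Load and Optimality

### A. Achievable Communication Load

**Theorem 1.** Fix $r=s$.

(a) If $r\ge4$, the scheme of Section III-B with a suitable $m$ gives, for all large $K$,
$$L^*\le L_1-\Omega\big(K^{-(r-1)/(r-2)}\big).$$

(b) If $r\ge2$, the scheme of Section III-C gives $L^*_{\rm m}<L_1$ for all $K\ge r+2$, and $L^*_{\rm m}\le L_1-\Omega(K^{-2})$.

*Proof:* See Appendices B and C. ∎

### B. Optimality

**Theorem 2.** Fix $r=s\ge2$. Every homogeneous assignment and every shuffle satisfy
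$$L\ge L_1-O\big(K^{-1-1/\max\{1,\,r-2\}}\big).$$
If the assignment is also matched, then $L\ge L_1-O(K^{-2})$.

*Proof:* See Appendices D and E. ∎

**Corollary 1.** For fixed $r=s\ge2$ and $K\to\infty$,
$$L_1-L^*=\begin{cases}\Theta(K^{-2}),&r=2,\\[2pt] \Theta\big(K^{-(r-1)/(r-2)}\big),&r\ge3,\end{cases}\qquad\qquad L_1-L^*_{\rm m}=\Theta(K^{-2}).$$

**Remark 3.** The converse shows that the balance in Example 1 is necessary. Any scheme that beats $L_1$ must nearly satisfy equations of the form $w_J=0$ for $1\le J\le r-1$. It must also store almost no files on pairs alone. These conditions have no common solution that uses pairs. The Lucas coefficients satisfy all of them except $w_{r-1}=0$, which is why the exponents agree.

## V. Discussions

For $r=2$, Corollary 1 shows that no homogeneous assignment and no shuffle can improve the gain (1) of [2] by more than a constant factor.

For $r\ge3$, the homogeneous load of [2] is
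$$\frac12-\frac12\Big(\frac rK\Big)^r+\frac1{2n}\Big(1-\frac rK\Big)^r=\Lambda+\Theta(K^{-2}),$$
which exceeds $L_1$ for large $K$. Since the hypercube assignment is matched, no other shuffle for it can gain more than $O(K^{-2})$. In contrast, the best gains for $r=4,5,6$ have orders $K^{-3/2}$, $K^{-4/3}$ and $K^{-5/4}$.

The bound $L\ge\mathbb E\phi$ of [6], [7] cannot give Theorem 2 by itself. If $a$ and $b$ are uniform blocks of one partition into $r$-sets, then $\mathbb E\phi=\frac rn(1-\frac rK)$, which is below $L_1$ by $\Theta(1/K)$.

The gains studied here are lower-order terms of the load. We do not determine their leading constants, and our designs do not keep $N$, $Q$ or $T$ small.

## VI. Conclusion

For fixed $r=s$, we determined the order of the largest improvement over the load of Li *et al.* on a homogeneous network. The improvement found by Woolsey, Chen and Ji has the best order when $r=2$. From $r=4$ on, a polynomially larger improvement is possible, and it requires assigning files and functions differently.

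## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Let $y=(1+\sqrt{1+4z})/2=1+O(z)$. The recurrence gives $P_d=y^d+(1-y)^d=y^d+O(z^d)$ as $z\to0$. Hence
$$(r-1)\ln P_r-r\ln P_{r-1}=O(z^{r-1}).$$
Differentiating this power series and multiplying by $P_rP_{r-1}$ gives
$$(r-1)P_r'P_{r-1}-rP_rP_{r-1}'=O(z^{r-2}).$$
Since $(r-1)i-r(J-i)=ni-rJ$, the coefficient of $z^{J-1}$ on the left is $w_J(\alpha,\beta)$. ∎

*Proof of Lemma 2:* Put $x(B)=\sum_{b\subseteq B}x_b$. We use the cooperative data exchange theorem [9, Theorems 1 and 2]. It states that one round of broadcasts, of sizes $\ell_k$, lets all nodes of $S$ learn everything if
$$\sum_{k\in B}\ell_k\ge x(B)\qquad\text{for all nonempty }B\subsetneq S.\tag{6}$$
Let $t=|S|$ and take $\ell_k=\frac{t-r}{t-1}x(S)-x(S\setminus\{k\})$. Since $\sum_kx(S\setminus\{k\})=(t-r)x(S)$, the $\ell_k$ sum to the claimed load. Also, (6) holds with equality for $|B|=t-1$.

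If all $x_b=1$, then for $1\le|B|\le t-2$,
$$\sum_{k\in B}\ell_k=\frac{|B|}{t-1}\binom{t-1}r>\binom{|B|}r=x(B),$$
because $r\ge2$. These finitely many strict inequalities persist when all ratios $x_b/x_{b'}$ are close to $1$. ∎

## Appendix B: Proof of Theorem 1(a)

In probability estimates, we count the leader as a tile. A function or file has $i$ double tiles with probability $O(z^i)$, and $z/m=\theta/K$. This gives the following estimate for $\lambda,\lambda'\in[0,2]$.

(E) The probability that $t$ different tiles of $a$ contain $t$ prescribed nodes, one each, is $O(K^{-t})$. The same holds for $b$.

The estimate holds before and after conditioning on disjointness, an event of probability $1-O(1/K)$.

**Homogeneity.** Let $k$ be special. Conditioning changes the probability of containing $k$ by $O(K^{-2})$, and $\epsilon\ge1/K$. Hence, uniformly in $\lambda,\lambda'\in[0,2]$,
$$K\,\mathbb P(k\in a)=r\theta+r\lambda+O(\epsilon),$$
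$$K\,\mathbb P(k\in b)=(r-1)\theta+(r-1)\lambda+\lambda'+O(\epsilon).$$
By continuity, some $\lambda=1-\theta+O(\epsilon)$ makes the first expression equal to $r$. Then some $\lambda'=1+O(\epsilon)$ makes the second equal to $r$. Since $|a|=|b|=r$, symmetry gives the correct probabilities for ordinary nodes as well.

**Round 1.** Consider a group with $J$ double tiles and $n-2J$ single tiles besides the leader. A particular division of the tiles that gives $i$ double tiles to $a$ has mass proportional to
$$\alpha_i\beta_{J-i}\;i!\,(J-i)!\,(r-2i)!\,(r-1-2J+2i)!.$$
There are $\binom Ji\binom{n-2J}{r-2i}$ such divisions, so their total mass is proportional to $\alpha_i\beta_{J-i}$.

By Lemma 1, each double tile therefore belongs to $a$ with probability $r/n$. The single tiles are exchangeable within the group and $|a|=r$, so the same holds for them. Thus each of the $n$ receivers lacks exactly $r/n$ of the group. The round is decodable and costs the linear price.

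**Round 2.** For large $K$, a single tile or leader equals any given node with probability between $(1-2\theta)/K$ and $(1+2\theta)/K$. For small $\theta$, Lemma 2 therefore applies to every group. The cost is $1/2$ per unit mass, which is the linear price at $j=1$.

**Round 3.** We first check the table, up to factors $1+O(\epsilon)$. The pair is a tile of $a$ with probability $r\theta/K$, and a tile of $b$ with probability $(r-1)\theta/K$.

- For type 0, the set $b$ must contain one of the other $r-2$ nodes of $a$. This has probability $r(r-2)/K$.
- For type 1, a specified member of the pair must be a single tile or the leader of $b$. This has probability $((r-1)\lambda+\lambda')/K$.
- For type 2, a single tile of $a$ must be one of the $r-2$ ordinary nodes of $b$ or a member of the pair. This has probability $r(r-2+2\lambda)/K$.
- For type 3, the two tile probabilities multiply.

Substituting for $\lambda$ and $\lambda'$ gives the table. From (5), $y_2=r/2-(r-1)\theta>0$ and $y_1=y_2+(2r-3)\theta/4$. Hence $u\le y_1\le x_1$ and $2y_2\le x_2$, so the required data exist.

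In step (a), a node of $W$ lacks a fraction $(r-2)/(2r-3)$ of the type 1 data and a fraction $(r-1)/(2r-3)$ of the type 2 data. The parity mass needed is thus
$$\frac{(r-2)y_1+(r-1)y_2}{2r-3}=y_1-u.$$
So all nodes of $W$ recover their block, including its marked data.

In step (b), all marked data sent with $W'$ come from sets $W\supset W'$. The nodes of $W'$ remove these data and obtain the parities. Each lacks half of the type 3 block, so each recovers it.

Node $k'$ decodes in the opposite order. It computes the type 3 parities itself and extracts the marked data. It then lacks only mass $y_1-u$ of the blocks in (a), and recovers them too.

In step (c), the remaining masses are $x_0$ of type 0, $x_0$ of type 2, and $x_1-y_1$ of type 1 for each member of the pair. So $k$ and $k'$ each lack half of every sender's share. Every piece is lacked by $r-1$ nodes in total. By symmetry, the other $2r-4$ nodes of $W$ also lack half each, and the step is decodable.

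The load of the round for one pair is
$$2(y_1-u)+2u+(x_0+x_1-y_1)=\frac{x_0+2x_1+x_2}2+\Big(\frac12-\frac1{2(n-1)}\Big)x_3.$$
The linear price at $j=2$ is $\frac12-\frac1{2n}$. The round therefore costs less than the linear price by $x_3/(2n(n-1))=\theta/(4n)$ units per pair. Over all $m$ pairs, the saving is $r\theta^2\epsilon/(4nK)$. Padding and deferral cost $O(\epsilon^2/K)$.

**Round 4.** An IV outside the first three rounds is of one of three kinds.

1. It has $j=0$ and $r-1$ double tiles, the largest possible number. These IVs have mass $O(\epsilon^{r-1})$.
2. There are at least two intersections between a tile of $a$ and a tile of $b$. By (E), these IVs have mass $O(K^{-2})$.
3. It has $j\ge1$, and $a\cup b$ meets two reserved pairs. A common node of $a$ and $b$ is special or ordinary, so (E) bounds the mass by $O(m^2K^{-3}+Km^2K^{-4})=O(\epsilon^2/K)$.

Adding the rounds gives
$$L\le\Lambda-\frac{r\theta^2}{4n}\cdot\frac\epsilon K+O\Big(\epsilon^{r-1}+\frac{\epsilon^2}K+\frac1{K^2}\Big).$$
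Take $m=\lfloor cK^{1-1/(r-2)}\rfloor$ with $c>0$ small. The first error term is then at most half the saving. The other two are $o(\epsilon/K)$ because $r\ge4$. Together with (3), this proves the claim. ∎

## Appendix C: Proof of Theorem 1(b)

For every set $I$ of size $i\le r$,
$$\sum_{a\supseteq I,\ |a|=r}g(a)=\binom{K-i-2}{r-i}g(I).\tag{7}$$
To see this, expand $g$ into terms $(1_{k_1}-1_{k_2})(1_{k_3}-1_{k_4})$, where $k_t\in V_t$ and $1_k$ indicates membership of $k$. If $I$ contains both or neither of $k_1,k_2$, swapping these two nodes shows that the term sums to zero. The same applies to $k_3,k_4$. Otherwise $I$ contains one node from each pair, and exactly the sets $a$ avoiding the other two contribute. This proves (7).

Since $g(I)=0$ for $|I|\le1$, the weights sum to one and the assignment is homogeneous. Since $|g|\le r^2$ on $r$-sets, the weights are positive and Lemma 2 applies for small $\theta$. Hence $L=\mathbb E\phi=\Lambda-\mathbb E\psi(j)$.

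Taking finite differences of $\phi=1-(r-1)/(n-j)$ gives
$$\psi(j)=\sum_{i=2}^r\psi_i\binom ji,\qquad \psi_i=\frac{(r-1)\,i!}{n(n-1)\cdots(n-i)}>0.$$
Also, $\mathbb E\binom ji=\sum_{|I|=i}\mathbb P(I\subseteq a)^2$ and $\sum_{|I|=i}g(I)=0$. By (7),
$$L_1-L=\theta^2\sum_{i=2}^r\psi_i\,\frac{\binom{K-i-2}{r-i}^2}{\binom Kr^2}\sum_{|I|=i}g(I)^2.$$
All terms are nonnegative. For $i=2$ the inner sum is $4\lfloor K/4\rfloor^2$, so that term is positive and of order $K^{-2}$. ∎

## Appendix D: The Excess of a Set of IVs

Fix any assignment and shuffle. Let $X=(X_1,\dots,X_K)$ and $X_R=(X_k)_{k\in R}$. All entropies are divided by $QNT$. For a set $\mathcal T$ of IVs, let $Z_{\mathcal T}$ be the values of the IVs outside $\mathcal T$, and define
$$f(\mathcal T)=H(X\mid Z_{\mathcal T}),\qquad h_R(\mathcal T)=H(X_R\mid Z_{\mathcal T}),\qquad \xi(\mathcal T)=f(\mathcal T)-\mathbb E[\phi\,1_{\mathcal T}].$$
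We call $\xi$ the *excess*. Let $\mathcal T[U]$ consist of the IVs of $\mathcal T$ with $a\cup b\subseteq U$. Let $D_R(\mathcal T)$ be the mass of the IVs of $\mathcal T$ for which $a$ meets $R$ and $b$ does not.

Condition on $Z_{\mathcal T}$ and on all IVs computed in $R$. Then $X$ determines the IVs counted by $D_R(\mathcal T)$, so the conditional entropy of $X$ equals $D_R(\mathcal T)+f(\mathcal T[R^c])$. The conditioning also determines $X_R$. Therefore
$$D_R(\mathcal T)+f(\mathcal T[R^c])\le\min\{f(\mathcal T)-h_R(\mathcal T),\ h_{R^c}(\mathcal T)\}.\tag{8}$$

**Lemma 3.**

(i) The excess is submodular and nonnegative. In particular, the excess of a union or intersection is at most the sum of the excesses.

(ii) If $U$ is a uniformly random subset of $[K]$, then $\mathbb E\,\xi(\mathcal T[U])\le\xi(\mathcal T)$.

(iii) If $\mathcal T'\subseteq\mathcal T$, then $\xi(\mathcal T')\le\xi(\mathcal T)+\mathbb P(\mathcal T\setminus\mathcal T')$.

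(iv) Let a random set $\mathcal H$ contain each IV of $\mathcal T$ with probability at least $p_1$, and each other IV with probability at most $p_0<p_1$. Then $(p_1-p_0)\,\xi(\mathcal T)\le\mathbb E\,\xi(\mathcal H)$.

*Proof:* In $f(\mathcal T)=H(X,Z_{\mathcal T})-H(Z_{\mathcal T})$, the first term is submodular and the second is modular. Hence $\xi$ is submodular, and $\xi(\emptyset)=0$.

Let $|U|=t\ge2$. Apply (8) to $\mathcal T[U]$ with $R=\{k\}$, and sum over $k\in U$. Messages of nodes outside $U$ are determined by $Z_{\mathcal T[U]}$, so $\sum_{k\in U}h_{\{k\}}(\mathcal T[U])\ge f(\mathcal T[U])$. Thus
$$(t-1)f(\mathcal T[U])\ge\sum_{k\in U}\Big(D_{\{k\}}(\mathcal T[U])+f(\mathcal T[U\setminus\{k\}])\Big).$$
Each IV of $\mathcal T[U]$ satisfies $(t-1)\phi=|a\setminus b|+(t-|a\cup b|)\phi$. Subtracting gives
$$(t-1)\,\xi(\mathcal T[U])\ge\sum_{k\in U}\xi(\mathcal T[U\setminus\{k\}]).$$
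Since $\mathcal T[U]$ is empty for $|U|\le1$, induction gives $\xi\ge0$. The same inequality shows that the mean of $\xi(\mathcal T[U])$ over $t$-sets is nondecreasing in $t$. This proves (i) and (ii).

Part (iii) holds because $f$ is monotone and $\phi\le1$.

For (iv), we use Lovász's theorem [11]: if $\xi$ is submodular with $\xi(\emptyset)=0$, then $p\mapsto\int_0^1\xi(\{v:p_v\ge\tau\})\,d\tau$ is convex on the unit cube. Let $p_v$ be the probability that $\mathcal H$ contains the IV $v$. By Jensen's inequality, the integral at this $p$ is at most $\mathbb E\,\xi(\mathcal H)$. Its integrand is nonnegative and equals $\xi(\mathcal T)$ for $p_0<\tau\le p_1$. ∎

Let $\mathcal V$ be the set of IVs with $|b|=r$. The next lemma isolates a prescribed pattern of pairs while losing only a constant factor in the excess.

**Lemma 4.** Color the nodes with at most $2r$ colors, and call some disjoint pairs of nodes *active*. Let $\mathcal T$ consist of the IVs of $\mathcal V$ in which any two nodes of $a\cup b$ with the same color form an active pair. Then $\xi(\mathcal T)\le4^{2r+1}\xi(\mathcal V)$.

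*Proof:* Fix any $U\subseteq[K]$. Let $U_1$ be a uniformly random subset of $[K]$, and let $U_2$ be the symmetric difference of $U_1$ and $U^c$. Then $U_2$ is also uniform, and $\mathcal V[U_1]\cap\mathcal V[U_2]=\mathcal V[U\cap U_1]$.

By Lemma 3(i) and (ii), this set has mean excess at most $2\xi(\mathcal V)$. It lies in $\mathcal V[U]$ and contains each IV of $\mathcal V[U]$ with probability at least $4^{-r}$. Lemma 3(iv) gives
$$\xi(\mathcal V[U])\le2\cdot4^r\,\xi(\mathcal V)\qquad\text{for every }U.\tag{9}$$

Now give each node a uniform bit. The two nodes of an active pair share their bit, and the bits are otherwise independent. Let $\mathcal H$ consist of the IVs of $\mathcal V$ in which nodes of $a\cup b$ with the same color have the same bit.

The set $\mathcal H$ is a union of at most $4^r$ sets $\mathcal V[U]$, one for each choice of a bit per color. It always contains $\mathcal T$. Any other IV of $\mathcal V$ has two nodes with the same color and independent bits, so it lies in $\mathcal H$ with probability at most $1/2$. The claim follows from (9) and Lemma 3(i) and (iv). ∎

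## Appendix E: Proof of Theorem 2

We may assume that $K$ is large and, by (3), that $L\le\Lambda$.

**Step 1: Reduction to a matching.** For a pair of nodes $e$, let $\nu_e=\mathbb P(e\subseteq a)$. Choose a family $\mathcal P$ of disjoint pairs that maximizes $\omega=\sum_{e\in\mathcal P}\nu_e$. Then $0<\omega\le r/2$. For any nonnegative numbers $y_e$,
$$\sum_e\nu_ey_e\le2\omega\max_k\sum_{e\ni k}y_e.\tag{10}$$
Indeed, build a matching greedily in decreasing order of $\nu_e$. Every pair meets a chosen pair of at least its weight. Charging it to that pair gives (10).

Let $\Psi=\mathbb E[\psi(j)1_{\mathcal V}]$. Since $\psi(j)\le\binom j2$, applying (10) with $y_e=\mathbb P(e\subseteq b,\ |b|=r)$ gives
$$\Psi=O(\omega/K).\tag{11}$$

Next let $\eta=\mathbb P(|b|\ne r)$ and $d=|b|-r$. We have $\mathbb Ed=0$ and
$$\frac r{n+d}=\frac rn-\frac{rd}{n^2}+\frac{rd^2}{n^2(n+d)}.$$
Hence $\mathbb E\frac r{n+d}\ge\frac rn+\kappa\eta$, where $\kappa=r/(n^2(n+1))$.

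For $d\ne0$, use $\phi\ge(r-j)/(n+d)$ and $\mathbb E[j\mid b]/(n+d)\le r/K$. For $d=0$, use (2). Together these give $\mathbb E\phi\ge\Lambda-\Psi+(\kappa-r/K)\eta$.

Let $\delta\ge0$ be the excess of the set of all IVs. Since $L\ge H(X)=\mathbb E\phi+\delta$,
$$L\ge\Lambda-\Psi+\delta+\kappa\eta/2.\tag{12}$$
As $L\le\Lambda$, (11), (12) and Lemma 3(iii) imply
$$\xi(\mathcal V)\le\delta+\eta=O(\omega/K).\tag{13}$$
By (3), (11) and (12), we also have $L\ge L_1-O(\omega/K)$. It remains to bound $\omega$.

Let $t(I)$ count the pairs of $\mathcal P$ inside $I$, and define
$$\hat\alpha_i=\mathbb E\binom{t(a)}i,\qquad \hat\beta_i=\mathbb E\Big[\binom{t(b)}i\ \Big|\ |b|=r\Big],\qquad \rho=\max_{i\ge1}\max\{\hat\alpha_i^{1/i},\hat\beta_i^{1/i}\}.$$
Both sequences equal $1$ at $i=0$ and vanish for $i>r/2$. Also, $\omega=\hat\alpha_1\le\rho$.

**Step 2: Isolating IVs with $J$ pairs.** Fix $1\le J\le r-1$. Color the nodes independently and uniformly with $2r-J$ colors. Call a pair of $\mathcal P$ active if both its nodes have the same color and that color is at most $J$. Let $\mathcal T$ be the set in Lemma 4.

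A *cell* is a pair of $\mathcal P$ or an unmatched node. An IV of $\mathcal V$ is *clean* if no cell meets both $a$ and $b$. Let $\mathcal B$ consist of the IVs of $\mathcal V$ that are not clean and that either have $t(a)+t(b)\ge1$ or lie in $\mathcal T$ for some coloring. We claim that
$$\mathbb P(\mathcal B)=O(e_J),\qquad\text{where } e_1=1/K\ \text{ and }\ e_J=\rho/K\ \text{ for }J\ge2.\tag{14}$$

Given $a$, or given an $r$-set $b$, homogeneity shows that the other set meets one of its cells with probability at most $2r^2/K$. This proves (14) for $J=1$. It also bounds the mass of the part of $\mathcal B$ with $t(a)+t(b)\ge1$ by $2r^2(\hat\alpha_1+\hat\beta_1)/K$.

Now suppose that $J\ge2$, that $t(a)=t(b)=0$, and that the IV lies in $\mathcal T$. Then $a$ and $b$ each meet $r$ cells, while their union meets at most $2r-J$ cells. So at least two cells meet both sets. Apply (10) with $y_e$ equal to the probability that $|b|=r$ and $b$ meets both cells of $e$, taking $y_e=0$ for $e\in\mathcal P$. Since $\sum_{e\ni k}y_e\le4r^2/K$, these IVs have mass $O(\omega/K)$. This proves (14).

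Let $\mathcal T'$ be the clean part of $\mathcal T$. Lemma 4, Lemma 3(iii), (13) and (14) give
$$\xi(\mathcal T')=O(e_J)\qquad\text{for every coloring}.\tag{15}$$

**Step 3: Balance equations.** An IV of $\mathcal T'$ involves $2r$ nodes. It therefore has one active pair in each of the first $J$ colors, and one node in each other color. Each of these pairs lies wholly in $a$ or wholly in $b$.

In this step, evaluate $f$, $h$, $D$ and $\xi$ on $\mathcal T'$. Put $p=\mathbb P(\mathcal T')$, so that $f=\frac rnp+\xi$. Let $R_c$ be the set of nodes of color $c$, and put
$$\bar D=\sum_{c\le J}D_{R_c},\qquad \bar h=\sum_{c\le J}h_{R_c}.$$
Counting the $r$ nodes of $a$ gives $\sum_cD_{R_c}=rp-\bar D$.

By (8), $f\ge h_{R_c}+D_{R_c}$ for each $c$. Sum this over all $n+1-J$ colors, using $\sum_ch_{R_c}\ge f$. Then sum it over $c\le J$ only. The two results are
$$(n-J)f\ge rp-\bar D,\qquad Jf\ge\bar D+\bar h.$$
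Substituting $f=\frac rnp+\xi$ gives
$$\Big|\bar D-\frac{rJ}np\Big|\le n\xi,\qquad \bar h\le n\xi.\tag{16}$$

Now average over the coloring. Fix a clean IV and any $J$ pairs of $\mathcal P$ inside $a\cup b$. The probability that the IV lies in $\mathcal T'$ with exactly these pairs active is
$$c_J=\frac{J!\,(2r-2J)!}{(2r-J)^{2r}}.$$
So the mean of $n\bar D-rJp$ is
$$c_J\,\mathbb E\Big[1_{\rm clean}\sum_{i=0}^J(ni-rJ)\binom{t(a)}i\binom{t(b)}{J-i}\Big].$$
By (14), replacing $1_{\rm clean}$ with $1_{\mathcal V}$ changes this by $O(e_J)$. Since $a$ and $b$ are independent, the new expression equals $c_J(1-\eta)\,w_J(\hat\alpha,\hat\beta)$. Now (13), (15) and (16) give
$$w_J(\hat\alpha,\hat\beta)=O(e_J),\qquad 1\le J\le r-1.\tag{17}$$

When $r$ is even, we need one more bound. Take $J=r/2$, and let $R$ be the set of nodes with colors above $J$. Then $D_R$ is the mass of the IVs of $\mathcal T'$ whose $J$ active pairs make up $b$. The second bound in (8) gives $D_R\le h_{R^c}\le\bar h\le n\xi$. Averaging as before yields
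$$\hat\beta_{r/2}=O(e_{r/2}).\tag{18}$$

**Step 4: Bounding $\rho$.** Put $\tilde\alpha_i=\hat\alpha_i/\rho^i$ and $\tilde\beta_i=\hat\beta_i/\rho^i$. Their entries with $1\le i\le r/2$ are nonnegative and have maximum $1$, so they range over a compact set depending only on $r$.

At no point of this set do the quantities $w_1(\tilde\alpha,\tilde\beta),\dots,w_{r-1}(\tilde\alpha,\tilde\beta)$ and, for even $r$, $\tilde\beta_{r/2}$ all vanish. To see this, suppose $r$ is odd or $\tilde\beta_{r/2}=0$. Let $i_0$ and $i_1$ be the last nonzero indices of $\tilde\alpha$ and $\tilde\beta$. Then
$$1\le i_0+i_1\le\lfloor r/2\rfloor+\lfloor(r-1)/2\rfloor=r-1,$$
and (4) gives
$$w_{i_0+i_1}(\tilde\alpha,\tilde\beta)=\big((r-1)i_0-ri_1\big)\,\tilde\alpha_{i_0}\tilde\beta_{i_1}.$$
If this were zero, then $r$ would divide $i_0$. That forces $i_0=i_1=0$, a contradiction.

By compactness, one of these quantities has absolute value at least a positive constant depending only on $r$. Since $w_J(\hat\alpha,\hat\beta)=\rho^Jw_J(\tilde\alpha,\tilde\beta)$, (17) and (18) give $\rho^J=O(e_J)$ for some $1\le J\le r-1$.

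If $J=1$, then $\rho=O(1/K)$. If $J\ge2$, then $\rho=O(K^{-1/(J-1)})$. In both cases
$$\omega\le\rho=O\big(K^{-1/\max\{1,\,r-2\}}\big).$$
Since $L\ge L_1-O(\omega/K)$, this proves the first claim.

For a matched assignment, $\hat\alpha_1=\hat\beta_1=\omega$. Hence $w_1(\hat\alpha,\hat\beta)=(r-1)\hat\alpha_1-r\hat\beta_1=-\omega$. By (17), $\omega=O(1/K)$, which proves the second claim. ∎
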